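# A short convergence proof for the Newton-like inertial proximal algorithm governed by a maximally monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and László [*SIAM J. Optim.*, 30 (2020), pp. 3252–3283] proved that their inertial proximal algorithm (PRINAM) converges weakly to a zero of a maximally monotone operator, with fast decay of the velocities and of the Yosida residuals. They assume that a zero exists, that the extrapolation is of Nesterov type, and that the regularization index is $\lambda k^2$ with $\lambda$ large enough. We give a short, self-contained proof of their full theorem. A change of variable removes the Newton-like correction from the recursion. A single energy, which is a sum of two squares with no adjustable coefficient, then yields both the estimates and the convergence of the iterates. The proof needs only a lower bound on $\lambda$ that is independent of the correction coefficient, and it improves the velocity estimate from $\mathcal O(1/k)$ to $o(1/k)$.

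**Key words.** inertial proximal algorithm, Hessian damping, Lyapunov analysis, maximally monotone operators, weak convergence, Yosida regularization

**AMS subject classifications.** 37N40, 47H05, 65K05, 65K10, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ is a maximally monotone operator. We write $S=A^{-1}(0)$ for the solution set of the inclusion

$$0\in Ax. \tag{1.1}$$

For $\mu>0$, the resolvent $J_{\mu A}=(I+\mu A)^{-1}$ and the Yosida regularization $A_\mu=\frac1\mu(I-J_{\mu A})$ are single-valued and everywhere defined, by Minty's theorem [11]. To solve (1.1), Attouch and László [5] discretized the equation

$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac{d}{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=0. \tag{1.2}$$

In the form [5, (2.7)], their algorithm starts from $x_1,x_2\in\mathcal H$ and computes, for $k\ge2$,

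$$
\text{(PRINAM)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1})-\beta\big(A_{\lambda_k}(x_k)-A_{\lambda_{k-1}}(x_{k-1})\big),\\[2pt]
x_{k+1}=y_k-sA_{\lambda_{k+1}+s}(y_k),
\end{cases}
$$

where $s>0$ and $\beta\ge0$. The coefficients are

$$\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad t_k=rk+q,\qquad \lambda_k=\lambda k^2,\qquad r,\lambda>0,\quad q\in\mathbb R, \tag{1.3}$$

it being understood that the denominators $t_{k+1}$ do not vanish.

The main result of [5], Theorem 2.1 there, gives weak convergence of the iterates, together with decay estimates, when $S\ne\emptyset$ and $\lambda>(2\beta+s)^2r^2/s$. Our purpose is to simplify its proof. The argument below gives all of its conclusions as soon as $S\neq\emptyset$ and $\lambda>sr^2$. We first recall the work on which it builds.

### 1.1. Vanishing damping and cocoercive operators

Su, Boyd, and Candès [16] related the damping coefficient $\alpha/t$ to Nesterov's accelerated gradient method. For a $\lambda$-cocoercive operator and a constant damping coefficient $\gamma$, weak convergence under the condition $\lambda\gamma^2>1$ goes back to Álvarez and Attouch [1] and Attouch and Maingé [7]. Attouch and Peypouquet [9] joined these two lines of work by letting the Yosida index grow quadratically. This led them to the algorithm (RIPA), which corresponds to $\beta=0$. Attouch and Cabot [3] studied more general extrapolation and relaxation coefficients.

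### 1.2. Hessian damping

When $A$ is a gradient, the term with coefficient $\beta$ in (1.2) is a Hessian-driven damping; see [2, 4, 10]. A standard device in those papers is to treat this term as a time derivative and group it with the velocity. For monotone operators, equation (1.2) was analyzed by Attouch and László [6]. Boţ and Hulett [13] considered a splitting version and its discretization, and Le and Simonetto [14] a time-rescaled version.

### 1.3. Link with earlier Lyapunov functions

Our energy has the form $\frac12\|x+p-z\|^2+\frac12\|p\|^2$, where $z\in S$ and $p$ is a momentum. This form is not new. Up to a constant factor, it is a rearrangement of the continuous-time energy in [13, proof of Theorem 3.1], and, when $\beta=0$, of the discrete energy in [5]. In continuous time, [13] already obtains the velocity rate $o(1/t)$ under a threshold independent of the correction coefficient. The auxiliary point $x_k+(t_k-1)(x_k-x_{k-1})$ is familiar from accelerated gradient methods [12]. The passage from a summability estimate to a little-$o$ rate, by showing that a limit exists, is used in [5, 8].

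The simplification comes from two observations. First, a suitable discrete momentum absorbs the correction term exactly. Second, the increments of the momentum and of the rescaled residual are controlled by the quantity that the energy dissipates. As a result, no preliminary bound on the iterates is needed, and neither is a separate analysis of their distance to a solution.

### 1.4. Organization of the paper

Section 2 contains the theorem, its proof, and a comparison with earlier proofs. Section 3 gives the consequence for convex minimization, and section 4 concludes. Opial's lemma is recalled, with its proof, in the appendix.

## 2. Convergence of the algorithm

### 2.1. The regularized inertial recursion

Set

$$d_k:=x_k-x_{k-1},\qquad g_k:=A_{\lambda_k}(x_k).$$

By the definition of the resolvent,

$$g=A_\mu(x)\iff g\in A(x-\mu g). \tag{2.1}$$

For $g=A_{\lambda_{k+1}+s}(y_k)$ we have $x_{k+1}=y_k-sg$, so (2.1) gives $g\in A(x_{k+1}-\lambda_{k+1}g)$, that is, $g=g_{k+1}$. Hence

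$$y_k=x_{k+1}+sg_{k+1}. \tag{2.2}$$

Insert this in the first line of (PRINAM), use (1.3), and lower the index by one. For $k\ge3$ we get

$$t_k\big(d_k+sg_k+\beta(g_{k-1}-g_{k-2})\big)=(t_{k-1}-1)d_{k-1}. \tag{2.3}$$

**Theorem 2.1.** *Suppose that $A$ is maximally monotone and that $S\ne\emptyset$. Let $(x_k)$ and $(y_k)$ be generated by* (PRINAM) *with $s>0$, $\beta\ge0$, and the coefficients* (1.3), *where*

$$\lambda>sr^2.$$

*Then the following statements hold as $k\to+\infty$.*

(i) *The velocities and the residuals satisfy*

$$\|x_{k+1}-x_k\|=o\Big(\frac1k\Big),\qquad \sum_{k\ge2}k\|x_k-x_{k-1}\|^2<+\infty,$$

$$\|A_{\lambda_k}(x_k)\|=o\Big(\frac1{k^2}\Big),\qquad \sum_{k\ge1}k^3\|A_{\lambda_k}(x_k)\|^2<+\infty.$$

(ii) *There is $\hat x\in S$ such that $x_k\rightharpoonup\hat x$ weakly.*

(iii) *We have $\|y_k-x_k\|=o(1/k)$. In particular, $y_k\rightharpoonup\hat x$ weakly.*

Since $(2\beta+s)^2r^2/s\ge sr^2$, this statement contains [5, Theorem 2.1].

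### 2.2. Interpretation as a first-order system

Define the momentum $p_k$ and the step size $\sigma_k$ by

$$p_k:=(t_k-1)d_k+\beta\,(t_{k+1}g_{k-1}+rg_k),\qquad \sigma_k:=st_k-\beta r. \tag{2.4}$$

Since $t_{k+1}-r=t_k$,

$$p_k-p_{k-1}=(t_k-1)d_k-(t_{k-1}-1)d_{k-1}+\beta t_k(g_{k-1}-g_{k-2})+\beta rg_k .$$

By (2.3), this reduces to the first of the following two equivalent identities:

$$p_k=p_{k-1}-d_k-\sigma_kg_k,\qquad\quad x_k+p_k=x_{k-1}+p_{k-1}-\sigma_kg_k. \tag{2.5}$$

Thus the point $x_k+p_k$ moves by a step of size $\sigma_k$ along $-g_k$. In these variables, $\beta$ only shifts the step size by a constant.

### 2.3. Proof of Theorem 2.1

Set

$$\rho_k:=\big(k^2\|d_k\|^2+k^4\|g_k\|^2\big)^{1/2}.$$

Item (i) says exactly that $\sum_k\rho_k^2/k<+\infty$ and $\rho_k\to0$.

For scalars or vectors $a_k$, we write $a_k=\mathcal O(b_k)$ when $\|a_k\|\le Cb_k$ for all large $k$, with $C$ depending only on $r,q,s,\beta,\lambda$. For instance, $d_k=\mathcal O(\rho_k/k)$ and $g_k=\mathcal O(\rho_k/k^2)$. We do not assume that $(\rho_k)$ is bounded.

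**Monotonicity.** Fix $z\in S$. By (2.1), the pair $(x_k-\lambda_kg_k,\,g_k)$ lies in the graph of $A$. Comparing it with $(z,0)$, and then with the pair of index $k-1$, gives

$$\lambda_k\|g_k\|^2\le\langle g_k,x_k-z\rangle, \tag{2.6}$$

$$\lambda_{k-1}\|g_k-g_{k-1}\|^2\le\big\langle g_k-g_{k-1},\,d_k-(\lambda_k-\lambda_{k-1})g_k\big\rangle .$$

Since $\lambda_k-\lambda_{k-1}=\mathcal O(k)$, the second inequality and Cauchy–Schwarz yield

$$\lambda_{k-1}(g_k-g_{k-1})=\mathcal O(\rho_k/k). \tag{2.7}$$

In particular $g_{k-1}=\mathcal O(\rho_k/k^2)$, so (2.4) gives

$$p_k=rk\,d_k+\mathcal O(\rho_k/k). \tag{2.8}$$

**The discrete energy.** Define

$$E_k:=\frac12\|x_k+p_k-z\|^2+\frac12\|p_k\|^2 .$$

Take $k$ large, so that $\sigma_k>0$. We use, in turn, (2.5) with the inequality $\frac12\|a+b\|^2-\frac12\|a\|^2\ge\langle a,b\rangle$, then (2.6), and then (2.8) with $\sigma_k=srk+\mathcal O(1)$:

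$$
\begin{aligned}
E_{k-1}-E_k&\ge\sigma_k\langle g_k,\,x_k+p_k-z\rangle+\langle p_k,\,d_k+\sigma_kg_k\rangle\\
&\ge\sigma_k\lambda_k\|g_k\|^2+\langle p_k,\,d_k+2\sigma_kg_k\rangle\\
&=rk\Big(s\lambda\|kg_k\|^2+2sr\langle kg_k,d_k\rangle+\|d_k\|^2\Big)+\mathcal O(\rho_k^2/k^2).
\end{aligned}
$$

The matrix $\begin{pmatrix}s\lambda&sr\\ sr&1\end{pmatrix}$ is positive definite because $\lambda>sr^2$. If $c>0$ is its least eigenvalue, the expression in large parentheses is at least $c\rho_k^2/k^2$. Therefore

$$E_{k-1}-E_k\ge\frac{rc}{2}\,\frac{\rho_k^2}{k}\qquad\text{for all large }k.$$

Since $E_k\ge0$, the sequence $(E_k)$ converges, and

$$\sum_{k\ge2}\frac{\rho_k^2}{k}<+\infty. \tag{2.9}$$

**Estimates.** Let $w_k:=(p_k,\lambda_kg_k)\in\mathcal H\times\mathcal H$. By (2.8),

$$w_k=(rk\,d_k,\ \lambda k^2g_k)+\mathcal O(\rho_k/k),$$

so $\|w_k\|$ lies between two fixed positive multiples of $\rho_k$ for large $k$. By (2.5) and (2.7),

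$$w_k-w_{k-1}=\big(-d_k-\sigma_kg_k,\ \ \lambda_{k-1}(g_k-g_{k-1})+(\lambda_k-\lambda_{k-1})g_k\big)=\mathcal O(\rho_k/k).$$

It follows that

$$\|w_k\|^2-\|w_{k-1}\|^2=2\langle w_k,w_k-w_{k-1}\rangle-\|w_k-w_{k-1}\|^2=\mathcal O(\rho_k^2/k).$$

These differences are summable by (2.9), so $\|w_k\|^2$ has a limit. The limit is zero, because (2.9) also gives $\sum_k\|w_k\|^2/k<+\infty$. Thus

$$p_k\to0,\qquad\lambda_kg_k\to0,\qquad\rho_k\to0. \tag{2.10}$$

Together with (2.9), this proves (i).

**Convergence of the iterates.** Since $(E_k)$ converges and $p_k\to0$, the sequence $(\|x_k-z\|)$ converges. This holds for every $z\in S$.

Suppose that a subsequence of $(x_k)$ converges weakly to $\bar x$. For each $(u,v)$ in the graph of $A$, monotonicity gives

$$\langle v-g_k,\ u-x_k+\lambda_kg_k\rangle\ge0 .$$

By (2.10), both $g_k$ and $\lambda_kg_k$ tend to zero strongly. Passing to the limit along the subsequence, we get $\langle v,u-\bar x\rangle\ge0$, and maximality gives $\bar x\in S$. Opial's lemma (Lemma A.1) now proves (ii).

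Finally, (2.2) and (i) give $\|y_k-x_k\|=\|d_{k+1}+sg_{k+1}\|=o(1/k)$, which proves (iii). ∎

*Remark 1.* The proof does not use the sign of $\beta$. Of the regularization indices, it uses only that $\lambda_k>0$ and $\lambda_k=\lambda k^2+\mathcal O(k)$ for large $k$.

### 2.4. Comparison with related proofs

**2.4.1. Comparison with the original proof.** The proof in [5, section 2.3] has three stages.

1. It expands the increment of an energy that depends on two parameters and contains an additional inner product. Three cross terms are bounded by Young's inequality. The parameters and the weights are then tuned, with different prescriptions for $\beta=0$ and $\beta>0$. The factor $(2\beta+s)^2$ arises at this stage, because the terms $\langle g_k,d_k\rangle$ and $\langle g_{k-1},d_k\rangle$ are bounded separately. Here, (2.5) reduces this stage to three lines and one $2\times2$ matrix.

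2. It derives $\mathcal O$-bounds on the iterates, the velocities, and the residuals. The bound on the residuals is then upgraded by means of [9, Lemma A.4] and the variation of $\|\lambda_kg_k\|^4$. Here the little-$o$ estimates for the velocity and the residual come together, directly from (2.9).

3. It establishes a second-order difference inequality for $\|x_k-z\|^2$, bounds the correction term again, and applies the summation lemma [5, Lemma A.1]. Here this stage disappears: since $p_k\to0$, the convergence of $E_k$ already gives that of $\|x_k-z\|$.

**2.4.2. Comparison with the proof for (RIPA).** Theorem 3.6 of [9] treats $\beta=0$ and $\alpha_k=1-\alpha/k$, with $\alpha>2$ and $\lambda>s/(\alpha(\alpha-2))$. Its proof sums a second-order inequality for $\|x_k-z\|^2$. It then obtains, one after another, the boundedness of the iterates, the bound on the velocities, and the summability estimate, and it returns to a second-order inequality to prove convergence. The proof above avoids these steps even when $\beta>0$. By Remark 1, it covers (RIPA) on taking $\beta=0$, $r=-q=1/(\alpha-1)$, and $\lambda_k=\lambda(k-1)^2$.

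**2.4.3. Comparison with the continuous-time proof.** Our energy inequality is a discrete counterpart of the one in [13, proof of Theorem 3.1]. There, as in [5, 9], the variation of the rescaled residual is bounded in terms of the velocity and the distance $\|x-z\|$. This leads to a bound of order $1/t$, once the trajectory and the velocity have been estimated. The bound (2.7) involves $\rho_k$ instead. It is available from the start, and it makes the increments of $\|w_k\|^2$ summable.

## 3. The convex case

Let $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Its subdifferential is maximally monotone, with resolvent $\operatorname{prox}_{\mu f}$. Its Moreau envelope

$$f_\mu(x)=\min_{\xi\in\mathcal H}\Big\{f(\xi)+\frac1{2\mu}\|x-\xi\|^2\Big\}$$

is convex and differentiable, with $\nabla f_\mu=(\partial f)_\mu$; see [11]. The deduction used in [5, Theorem 3.1] now applies on the larger range of $\lambda$.

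**Theorem 3.1.** *Let $A=\partial f$ with $\operatorname{argmin}f\ne\emptyset$, and take the parameters as in Theorem* 2.1. *Then the conclusions of that theorem hold with $S=\operatorname{argmin}f$ and $A_{\lambda_k}=\nabla f_{\lambda_k}$. Moreover, $\|x_k-\operatorname{prox}_{\lambda_kf}(x_k)\|\to0$, and*

$$0\le f(\operatorname{prox}_{\lambda_kf}(x_k))-\min f\le f_{\lambda_k}(x_k)-\min f=o\Big(\frac1{k^2}\Big).$$

*Proof.* Theorem 2.1 applies, and $x_k-\operatorname{prox}_{\lambda_kf}(x_k)=\lambda_kg_k\to0$. The minimum defining $f_{\lambda_k}(x_k)$ is attained at $\operatorname{prox}_{\lambda_kf}(x_k)$, which gives the inequalities. For $z\in\operatorname{argmin}f$ we have $f_{\lambda_k}(z)=\min f$, so convexity yields

$$f_{\lambda_k}(x_k)-\min f\le\langle g_k,x_k-z\rangle .$$

The right-hand side is $o(1/k^2)$, since $\|g_k\|=o(1/k^2)$ and $(x_k)$ is bounded. ∎

## 4. Conclusion, perspectives

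In the variables (2.4), the recursion (PRINAM) takes the first-order form (2.5). With the coefficients (1.3), $S\ne\emptyset$, and $\lambda>sr^2$, its convergence theory then rests on one energy inequality, in which $\beta$ affects only lower-order terms.

The estimates are asymptotic, and the index from which the energy decreases may depend on $\beta$. We do not claim that the threshold $sr^2$ is optimal. Nor have we treated the separate result [5, Theorem 3.2], which allows other growth rates of $\lambda_k$ when $A$ is a subdifferential. Since (2.5) holds for every sequence of positive indices $\lambda_k$, it may be useful in that setting too.

## Appendix A. Auxiliary result

**Lemma A.1** (Opial [15]). *Let $S\subset\mathcal H$ be nonempty. Suppose that $(\|x_k-z\|)$ converges for every $z\in S$, and that every weak sequential cluster point of $(x_k)$ lies in $S$. Then $(x_k)$ converges weakly to a point of $S$.*

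*Proof.* The sequence is bounded, so it suffices to show that any two weak sequential cluster points $z,z'$ coincide. Both lie in $S$. Hence $\|x_k-z\|^2-\|x_k-z'\|^2$ converges, and so does $\langle x_k,z-z'\rangle$. Taking the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. ∎
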